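# On von Neumann–Morgenstern Solutions of Multiplayer Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Daskalakis extended the minmax theorem to separable zero-sum multiplayer games, whose Nash equilibria form a polytope. We study the older extension due to von Neumann and Morgenstern, in which every coalition has a minmax value and the prediction is a *solution*, or stable set. The known games without solutions are not zero-sum. We prove a game-class collapse: every finite transferable-utility game, placed beside a suitable symmetric game, has exactly the domination relation of a zero-sum game.

We draw two consequences. The first concerns solutions with an *excess*, that is, a subsidy added to the total payoff. Let $\Delta$ be the least subsidy that makes the core nonempty. For every $\varepsilon>0$ there is a zero-sum game with $\Delta>0$ that has no solution for any excess between $\varepsilon\Delta$ and $\Delta$. The second concerns excess zero. There is a single zero-sum game in which the set of imputations belonging to some solution is not Borel, and membership of a rational imputation in this set is undecidable. The same holds for *pairs* of imputations in a single pairwise zero-sum polymatrix game. Whether every zero-sum game has a solution with excess exactly zero remains open.

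## 1 Introduction

Von Neumann and Morgenstern [16, §4.6.3] wrote that their theory could make "no concessions as regards existence." That theory was their own extension of the minmax theorem to multiplayer zero-sum games. Each coalition plays a two-player zero-sum game against its complement, and so has a value. One division of the payoffs, or *imputation*, dominates another if some coalition prefers it unanimously and can afford it. A *solution* is a set of imputations that dominates exactly the imputations outside it. Two questions arise: *Does the zero-sum condition guarantee a solution? And can we tell which outcomes the solutions allow?*

For Nash equilibrium, Cai and Daskalakis [6] showed how much the zero-sum condition can give. In a polymatrix game whose payoffs always sum to zero,

1. the equilibria form a convex set;
2. linear programming finds one in polynomial time;
3. the time averages of no-regret learning approach equilibrium.

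Their proof rests on a collapse of these games to networks of constant-sum games. The neighboring cases have since been classified: coordination networks are CLS-complete [2], and networks with two opposing teams are PPAD-complete [1, 4].

The coalitional theory is less well understood. Lucas [12] found a ten-player game with no solution, and Lucas and Rabie [13] found one whose core is empty. Neither is zero-sum. Adding a player who balances the payoffs does not transfer these examples, because coalitions containing that player create new dominations. To our knowledge, no zero-sum game without a solution is known.

**A Collapse in the Other Direction.** We show that the balancing can be done without creating any new domination. Write $w\oplus h$ for the game in which $w$ and $h$ are played side by side by disjoint sets of players.

**Theorem 1.1.** *For every finite coalitional game $w$ there are a symmetric game $h$ and a zero-sum game $v$ such that $v$ and $w\oplus h$ have the same domination relation.*

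The collapse in [6] shows that a class of zero-sum games is simpler than it appears. This one shows that zero-sum games inherit the complications of general-sum games.

**Games with an Excess.** Von Neumann and Morgenstern also define solutions in which the players divide their total plus an *excess* $e$ [16, §§44–45]. Such solutions are the building blocks of their theory of composite games, where one group of players may pay tribute to another. They single out a *normal zone* of excesses. Its upper end, which we write $\Delta(v)$, is the least subsidy that makes the core nonempty. It is now called the cost of stability [3]. Existence can fail on nearly the whole positive part of this zone.

**Theorem 1.2.** *For every $\varepsilon>0$ there is a zero-sum game $v$ with $\Delta(v)>0$ that has no solution with excess $e$, for any $e$ with $\varepsilon\Delta(v)\le e\le\Delta(v)$.*

The number of players grows as $\varepsilon$ decreases. The theorem does not reach $e=0$, so it falls short of settling the original existence question. Corollary 3.1 gives a sufficient condition for a counterexample at $e=0$, which involves neither superadditivity nor the zero-sum condition.

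**The Outcomes That Solutions Allow.** At excess zero, call an imputation *stable* if it belongs to some solution. Shapley [14] showed that an individual solution can contain an arbitrary closed component, and Deng and Papadimitriou [7] raised the issue of decidability for solutions. We show that the set of stable imputations of one fixed zero-sum game can be extremely complicated.

**Theorem 1.3.** *There is a zero-sum game with rational values whose set of stable imputations is not Borel. Deciding whether a rational imputation of this game is stable is $\Sigma^1_1$-hard, and hence undecidable.*

**Separable Games.** We do not claim that the games above are polymatrix games. For pairs of imputations, however, the same behavior occurs inside the tractable class of [6].

**Theorem 1.4.** *There is a pairwise zero-sum polymatrix game with rational payoffs, played on two disjoint stars, in which the set of pairs of imputations lying in a common solution is not Borel. Deciding membership of a rational pair is $\Sigma^1_1$-hard.*

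## 2 Definitions

A *game* on a finite set $N$ is a function $v:2^N\to\mathbb R_+$ that vanishes on $\emptyset$ and on singletons. This is the usual normalization of a transferable-utility game. When we specify a game by a list, unlisted coalitions have value $0$. We write $x(S)=\sum_{i\in S}x_i$.

A game is *zero-sum* if it is superadditive and $v(S)+v(N\setminus S)=v(N)$ for all $S$. Up to adding a constant to each player's payoff, these are exactly the coalition values of finite zero-sum games in strategic form [16, §§25–26]. In a *pairwise zero-sum polymatrix game* the players are the nodes of a graph, and each edge carries a two-player zero-sum game. A player uses one strategy on all her edges and receives the sum of their payoffs.

**Definition 2.1. (Solution)** For $x,y\in\mathbb R_+^N$, we say that $x$ *dominates $y$ via* $S\neq\emptyset$ if $x(S)\le v(S)$ and $x_i>y_i$ for all $i\in S$. Let $X_t=\{x\in\mathbb R^N_+:x(N)=t\}$. A set $K\subseteq X_t$ is a *$t$-solution* if, for every $y\in X_t$, we have $y\in K$ exactly when no member of $K$ dominates $y$. It is *full* if it also dominates every $y\in\mathbb R_+^N$ with $y(N)<t$.

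The excess of a $t$-solution is $t-v(N)$. *Imputations* and *solutions* refer to $t=v(N)$. Coalitions of value $0$ never dominate, and $N$ never dominates within $X_t$. A vector that gives every coalition at least its value is undominated.

The *cover* of $v$ is given by the dual linear programs

$$\bar v(S)=\max\Big\{\sum_{\emptyset\ne T\subseteq S}\lambda_Tv(T):\ \lambda\ge0,\ \sum_{T\ni i}\lambda_T=1\ \ \forall i\in S\Big\}=\min\{x(S):\ x(T)\ge v(T)\ \ \forall T\subseteq S\}.$$

It is superadditive, is at least $v$, and is its own cover. We set

$$\Delta(v)=\bar v(N)-v(N),\qquad \kappa(v)=\min_{S\subseteq N}\big(\bar v(S)+\bar v(N\setminus S)\big),$$

and let $s(v)$ be the largest total value of a partition of $N$.

For games on disjoint sets $N$ and $H$, let $(w\oplus h)(S)=w(S\cap N)+h(S\cap H)$. The cover, $s$ and $\kappa$ are all additive under $\oplus$.

## 3 From General Games to Zero-Sum Games

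Section 3.1 proves Theorem 1.1. Section 3.2 describes the solutions of games played side by side, and Section 3.3 transfers stable imputations to zero-sum games. The lemmas are proved in Appendix A.

### 3.1 The Domination Preserving Transformation

We start from a classical observation [8, 15].

**Lemma 3.1.** *If $u\le v\le\bar u$, then $u$ and $v$ have the same cover and the same domination relation.*

We may therefore raise values freely as long as we stay below the cover. The next lemma gives a condition under which this leaves enough room to reach a zero-sum game.

**Lemma 3.2.** *If $s(u)\le t\le\kappa(u)$, there is a zero-sum game $v$ with $u\le v\le\bar u$ and $v(N)=t$. It is rational if $u$ and $t$ are.*

A given game may have $s>\kappa$. We compensate with a game in which $\kappa$ is far larger than $s$. Let $H$ have $2^k-1$ players, let $b(j)$ be the number of ones in the binary expansion of $j$, and define

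$$h_k(S)=|S|-b(|S|).$$

**Lemma 3.3.** *We have $s(h_k)=|H|-k$, and $|S|-2<\bar h_k(S)\le|S|$ for all $S$. In particular, $\kappa(h_k)\ge|H|-4$.*

*Proof of Theorem 1.1:* Fix $\eta>0$, and choose $k\ge4$ with $\eta(k-4)\ge s(w)-\kappa(w)$. Let $u=w\oplus\eta h_k$ and

$$t=\kappa(w)+\eta(|H|-4).\tag{3.1}$$

By Lemma 3.3, $s(u)\le t\le\kappa(u)$. Lemma 3.2 gives a zero-sum game $v$ with total value $t$, and by Lemma 3.1 it has the same cover and domination relation as $u$. ∎

### 3.2 Splitting Solutions

The next two lemmas adapt the decomposition theory of [16, Chapter IX].

**Lemma 3.4.** *A $t$-solution of $v$ is full if and only if $t\le\bar v(N)$.*

Let $N$ be partitioned into $N_1$ and $N_2$, and let $v_1,v_2$ be the restrictions of $v$. A set $K$ *splits* if, whenever a member of $K$ dominates a vector, it does so via a subset of $N_1$ or of $N_2$. In a game $v_1\oplus v_2$ every set splits, since a coalition that meets both sides and can afford its payoffs has a part on one side that can afford its own.

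**Lemma 3.5.** *(a) A full $t$-solution that splits equals $K_1\times K_2$, where $K_i$ is a full $t_i$-solution of $v_i$ and $t_1+t_2=t$.*

*(b) If $K_i$ is a full $t_i$-solution of $v_i$ for $i=1,2$, and $K_1\times K_2$ splits, then $K_1\times K_2$ is a full $(t_1+t_2)$-solution of $v$.*

**Corollary 3.1.** *Suppose that, for some game $w$ and some $\varepsilon>0$, there is no $t$-solution of $w$ with $t\ge 0$ and $\kappa(w)-\varepsilon\le t\le\bar w(N)$. Then some zero-sum game has no solution.*

*Proof:* Take $\eta=\varepsilon/4$ in (3.1). A solution of the resulting game $v$ is a full solution of $w\oplus\eta h_k$ at the total (3.1), so it is a product with totals $t_1$ and $t_2$. By Lemmas 3.3 and 3.4, $t_1\le\bar w(N)$ and $t_2\le\eta|H|$. Hence $t_1\ge\kappa(w)-\varepsilon$, a contradiction. ∎

### 3.3 Transferring Stable Imputations

Let $m_M$ be the three-player majority game, in which every coalition of two or three players has value $M$. It has $s(m_M)=\kappa(m_M)=M$. We use it to absorb money from the other players.

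**Lemma 3.6.** *The game $m_M$ has a full $(3M/2)$-solution containing $(M/2,M/2,M/2)$.*

**Proposition 3.1.** *Let $w$ be a rational game with $w(N)=\bar w(N)$. There are a rational zero-sum game $v$ and a rational vector $c$ such that an imputation $x$ of $w$ is stable if and only if $(x,c)$ is a stable imputation of $v$.*

*Proof:* Let $t=w(N)$. Choose $k\ge t+4$, and set $M=2(|H|-k)$ and $u=w\oplus h_k\oplus m_M$. Then

$$s(u)=t+(|H|-k)+M=t+3M/2,\qquad\kappa(u)\ge|H|-4+M\ge s(u).$$

Lemma 3.2 gives a zero-sum game $v$ with total value $t+3M/2$ and the domination relation of $u$. Let $c$ give $0$ to each player of $H$ and $M/2$ to each of the last three players.

If a solution of $v$ contains $(x,c)$, then by Lemma 3.5(a) its projection to $N$ is a solution of $w$ containing $x$. Conversely, let $K\ni x$ be a solution of $w$. It is full by Lemma 3.4. By Lemma 3.5(b), its product with the $0$-solution $\{0\}$ of $h_k$ and the set of Lemma 3.6 is a solution of $v$. ∎

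## 4 Zero-Sum Games with an Excess

We need a game that lacks $t$-solutions on a long interval of totals. Its first ten players follow the pattern of Lucas's example [12]: five pairs, two players common to all the other coalitions, and a cycle of length three. We add a crowd that takes up all the surplus whenever those two players are poor.

The game $w_n$ has players $g_1,g_2,d_1,d_2$, players $a_i,b_i$ for $i\in\mathbb Z_3$, and players $o_1,\dots,o_n$. Write $G=\{g_1,g_2\}$. The values are as follows.

| Coalition | Value |
|---|---|
| $\{g_j,d_j\}$ | $5$ |
| $\{a_i,b_i\}$ | $1$ |
| $G\cup\{o_j\}$ | $5$ |
| $G\cup\{a_i,a_j\}$, $i\ne j$ | $4$ |
| $G\cup\{b_{i-1},a_i\}$ | $2$ |
| all players | $13+n$ |

The following is proved in Appendix B.

**Lemma 4.1.** *The game $w_n$ has no $t$-solution for $13\le t\le13+n$.*

*Proof of Theorem 1.2:* Giving $5$ to each $g_j$, and $1$ to each $a_i$ and $o_j$, satisfies every coalition. Hence $\bar w_n(N)=13+n$. Neither $\{g_1,d_2,a_0,a_1,a_2\}$ nor its complement contains a listed coalition, so $\kappa(w_n)=0$.

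Apply the construction of Theorem 1.1 with $\eta=1$. The zero-sum game $v$ has total value $|H|-4$, and

$$\Delta(v)=13+n+\bar h_k(H)-(|H|-4)>n+15.$$

Suppose that $v$ has a solution with excess $e\in[17,\Delta(v)]$. It is full by Lemma 3.4. Applying Lemma 3.5 to $w_n\oplus h_k$, we obtain a full $t_1$-solution of $w_n$ and a full $t_2$-solution of $h_k$, with $t_1+t_2=|H|-4+e$. Fullness gives $t_1\le13+n$ and $t_2\le|H|$. Thus $t_1\ge e-4\ge13$, contradicting Lemma 4.1. It remains to take $n\ge17/\varepsilon$. ∎

**Remark 4.1.** Raising the value of the grand coalition of $v$ by $e\in[17,\Delta(v))$ gives an ordinary superadditive game with an empty core and no solution. It differs from a zero-sum game in that one value.

## 5 The Set of Stable Imputations

### 5.1 Gadgets

A *kernel* of a digraph is a set $L$ of vertices such that a vertex lies in $L$ exactly when it receives no arc from $L$. Kernels of countable digraphs can express infinitary propositional logic [5]. We use digraphs with a finite geometric description.

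**Definition 5.1. (Polyhedral Digraph)** The vertex set is a disjoint union of finitely many nonempty rational polytopes $P_a$, called *modes*. The arcs come from finitely many *rules*. A rule names two different modes $a,b$ and finitely many inequalities $\alpha(p)>\beta(q)$, with $\alpha,\beta$ rational and affine. It creates an arc $p\to q$ for all $p\in P_a$ and $q\in P_b$ that satisfy these inequalities.

**Lemma 5.1.** *For every polyhedral digraph there are a rational game $w$ with $w(N)=\bar w(N)$, and a map $\iota$ from vertices to imputations that is rational and affine on each mode, such that $p$ lies in some kernel if and only if $\iota(p)$ is stable.*

For a sequence $A\in\{0,1\}^{\mathbb N}$, define $r(A)\in[0,1]$ by $r(0A)=r(A)/3$ and $r(1A)=1-r(A)/3$. The map $r$ is continuous, and $r(1^m0^\omega)$ is a rational number computable from $m$.

**Lemma 5.2.** *For every lightface $\Sigma^1_1$ set $\mathcal S\subseteq\{0,1\}^{\mathbb N}$ there is a polyhedral digraph with a mode $I=[0,1]$ such that the vertex $r(A)\in I$ lies in some kernel if and only if $A\in\mathcal S$.*

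Both lemmas are proved in Appendix C.

### 5.2 Correctness of the Reduction

*Proof of Theorem 1.3:* Fix a $\Sigma^1_1$-complete set $E$ of positive integers. Let $\mathcal S$ consist of the sequences $1^m0^\omega$ with $m\in E$, and the sequences $0B$ in which $B$ codes a tree on $\mathbb N$ with an infinite branch. This set is $\Sigma^1_1$. It is not Borel, because the ill-founded trees form a complete analytic set [11, Theorem 27.1].

Apply Lemma 5.2, Lemma 5.1 and Proposition 3.1 in turn. In the resulting zero-sum game,

$$(\iota(r(A)),c)\text{ is stable}\iff A\in\mathcal S.$$

Thus $\mathcal S$ is a continuous preimage of the set of stable imputations, which is therefore not Borel. Taking $A=1^m0^\omega$ reduces $E$ to stability of rational imputations. ∎

## 6 Separable Zero-Sum Games

Let $w$ be the game obtained from Lemma 5.1 in the last proof, and let $t=w(N)=\bar w(N)>0$. As in Kalai and Zemel [10], we write $\bar w$ as a minimum of additive games. For $U\subseteq N$, let $p^U$ agree on $U$ with a rational optimum of the minimization defining $\bar w(U)$, and let it equal $t$ elsewhere. Then $\min_Up^U(T)=\bar w(T)$ for every $T$.

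The network consists of two stars.

- The first has center $0$ and leaves $N\cup\{1,2\}$. The center chooses a set $U\subseteq N$ and one of the players $1,2$. She pays $p^U_i$ to each $i\in N$ and $7t$ to the chosen player.
- The second has two leaves. Its center chooses one of them and pays her $2t$.

Every leaf has a single strategy, and every edge is zero-sum. After normalization the coalition values form the game $v\oplus m_{2t}$, where for $T\subseteq N$ and $O\subseteq\{0,1,2\}$,

$$v(T\cup O)=m_{7t}(O)+\begin{cases}\bar w(T)&\text{if }0\notin O,\\ t-\bar w(N\setminus T)&\text{if }0\in O.\end{cases}$$

The restrictions of $v$ to $N$ and to $\{0,1,2\}$ are $\bar w$ and $m_{7t}$.

**Lemma 6.1.** *In the game $v$, any set of vectors $z\in X_{7t}$ with $z_0\ge2t$ splits between $N$ and $\{0,1,2\}$.*

*Proof:* Let $z$ dominate via $T\cup O$, with $T$ and $O$ nonempty. If $|O|\ge2$, then $z(O)\le7t=v(O)$, so $O$ suffices. If $O$ is $\{1\}$ or $\{2\}$, then $z(T)\le\bar w(T)$, so $T$ suffices. The case $O=\{0\}$ is impossible, since $v(T\cup\{0\})\le t<z_0$. ∎

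*Proof of Theorem 1.4:* For an imputation $x$ of $w$, list the payoffs of $N$, of $0,1,2$, and of the second star as

$$x'=(x;\ 2t,4t,0;\ t,t,t),\qquad x''=(x;\ 2t,0,4t;\ t,t,t).$$

We show that $x'$ and $x''$ lie in a common solution exactly when $x$ is stable in $w$. The theorem then follows as in Section 5.2.

Suppose a solution contains both. By Lemma 3.5, its projection $K$ to the first star is a full $7t$-solution of $v$. Let $z\in K$ have $z_0<2t$. Since $z$ is not dominated by $x'$ via $\{0,1\}$ or by $x''$ via $\{0,2\}$, we get $z_1,z_2\ge4t$. This exceeds the total $7t$. So $K$ splits by Lemma 6.1, and its projection to $N$ is a solution of $\bar w$, hence of $w$, containing $x$.

Conversely, let $K\ni x$ be a solution of $w$. The segment $L=\{(2t,a,4t-a):0\le a\le4t\}$ is a full $6t$-solution of $m_{7t}$. Indeed, between two of its points only one player gains. If $y\notin L$ has total at most $6t$ and $y_1+y_2<4t$, it is dominated via $\{1,2\}$. Otherwise $y_0<2t$ and $\min(y_1,y_2)\le3t$, so an endpoint of $L$ dominates it.

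By Lemmas 6.1 and 3.5(b), $K\times L$ is a full $7t$-solution of $v$. Its product with the set of Lemma 3.6 is a solution containing $x'$ and $x''$. ∎

# Omitted Details

## A From General Games to Zero-Sum Games

*Proof of Lemma 3.1:* Taking covers is monotone and idempotent, so $\bar v=\bar u$. Domination in $u$ implies domination in $v$.

Conversely, let $x$ dominate $y$ in $v$ via $S$, and let $\lambda$ attain $\bar u(S)$. Then

$$\sum_T\lambda_Tx(T)=x(S)\le\bar u(S)=\sum_T\lambda_Tu(T).$$

So $x(T)\le u(T)$ for some nonempty $T\subseteq S$, and $x$ dominates $y$ in $u$ via $T$. ∎

*Proof of Lemma 3.2:* We maintain a superadditive game $v$ with $u\le v\le\bar u$ and $v(N)\le t$. Initially $v(S)$ is the largest $u$-value of a partition of $S$.

Process each nonempty $S$ once. Set

$$a=\min\{\bar u(S),\ t-v(N\setminus S)\},$$

and for every $R\supseteq S$ replace $v(R)$ by $\max\{v(R),\,a+v(R\setminus S)\}$.

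The bound $v\le\bar u$ is preserved because $\bar u$ is superadditive, and $v(N)\le t$ is preserved by the choice of $a$. Of two disjoint sets $R,R'$, at most one contains $S$. If $R$ does, then

$$a+v(R\setminus S)+v(R')\le a+v((R\cup R')\setminus S),$$

so superadditivity is preserved too.

Values never decrease. At the end, therefore, each $S$ satisfies $v(S)=\bar u(S)$ or $v(S)+v(N\setminus S)\ge t$. If the first alternative holds for both $S$ and $N\setminus S$, their values sum to at least $\kappa(u)\ge t$. So in every case

$$t\le v(S)+v(N\setminus S)\le v(N)\le t.\qquad∎$$

*Proof of Lemma 3.3:* Since $b(i+j)\le b(i)+b(j)$, the game $h_k$ is superadditive. Hence $s(h_k)=h_k(H)=|H|-k$.

The all-ones vector shows that $\bar h_k(S)\le|S|$. For $S\neq\emptyset$, let $p$ be the largest power of two that is at most $|S|$. Equal weights on the $p$-element subsets of $S$ give

$$\bar h_k(S)\ge|S|(p-1)/p>|S|-2.\qquad∎$$

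*Proof of Lemma 3.4:* An optimum of the minimization defining $\bar v(N)$ is undominated. So fullness implies $t\le\bar v(N)$.

Conversely, let $t\le\bar v(N)$ and $y(N)<t$. Raise all coordinates of $y$ equally to obtain $y'\in X_t$. If $K$ dominates $y'$, it dominates $y$. Otherwise $y'\in K$. Then $y'$ dominates $y$ in $\bar v$ via $N$, and hence in $v$ by Lemma 3.1. ∎

*Proof of Lemma 3.5:* Let $U(K)$ be the set of nonnegative vectors that $K$ does not dominate. A set $K$ is a full $t$-solution exactly when the minimum coordinate sum on $U(K)$ is $t$ and $K$ is the set of minimizers.

If $K$ splits and has projections $K_1,K_2$, then $U(K)=U(K_1)\times U(K_2)$. The minimizers on a product are the products of minimizers on the factors. Both claims follow. ∎

*Proof of Lemma 3.6:* Let $K$ consist of all permutations of $(M/2-2r,\ M/2+r,\ M/2+r)$ for $0\le r\le M/4$.

Suppose $z\in K$ dominates $y\in K$. It does so via a pair, and one member $i$ of the pair has $y_i<z_i\le M/2$. Then both other players receive more in $y$ than in $z$, a contradiction.

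Now let $y\notin K$ have total at most $3M/2$, with $y_1\le y_2\le y_3$. If $y_2<M/2$, the point with $r=0$ dominates $y$. Otherwise write $y_2=M/2+\rho$. Since $y\notin K$, we have $y_1<M/2-2\rho$. The point with $r$ slightly larger than $\rho$ then dominates $y$ via $\{1,2\}$. ∎

## B An Interval of Totals without Solutions

*Proof of Lemma 4.1:* Suppose $K$ is a $t$-solution, and let $\delta=(t-13)/n\in[0,1]$. Let $C\subseteq X_t$ consist of the vectors that give each of the five pairs exactly its value and give each $o_j$ exactly $\delta$.

**Step 1: the crowd takes the surplus.** A point $x\in C$ with $x(G)\ge5-\delta$ gives every proper coalition at least its value, so it lies in $K$. These points realize every division within any one pair, because we can give $5$ to a member of $G$ outside that pair. Hence every point of $K$ gives each pair at least its value.

If $y(G)<5-\delta$ and $y_{o_j}<\delta$, then $y$ is dominated via $G\cup\{o_j\}$ by a point $x\in C$ with $x(G)=5-\delta$. Adding up payoffs, we conclude that

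$$z\in K\ \text{ and }\ z(G)<5-\delta\quad\Longrightarrow\quad z\in C.\tag{B.1}$$

**Step 2: at most one $a_i$ is underpaid.** Let $z\in K$ dominate $y\in C$. It cannot use one of the five pairs. Nor can it use $G\cup\{o_j\}$, since $z_{o_j}>\delta$ would give $z(G)<5-\delta$ and contradict (B.1). So it uses $G\cup\{a_i,a_j\}$ or $G\cup\{b_{i-1},a_i\}$. Then $z(G)<4$, so $z\in C$, and every $a$-player in the coalition receives less than $1$ in $y$.

It follows that all points of $C$ that give $1$ to every $a_i$ lie in $K$. Those with $x(G)=2$ dominate every $y$ with $y(G)<2$ in which two $a$-players receive less than $1$. Thus in any $z\in K$ with $z(G)<2$, at most one $a$-player receives less than $1$.

**Step 3: an odd cycle.** Let $D=\{\pi\in\mathbb R_+^2:\pi_1+\pi_2<1\}$. For $\pi\in D$ and $0<r\le1$, let $y(i,\pi,r)$ be the point of $C$ that gives $\pi$ to $G$, gives $r$ to $b_i$, and gives $0$ to the other $b$-players.

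By Step 2, a point $z\in K$ can dominate $y(i,\pi,r)$ only via $G\cup\{b_{i-1},a_i\}$. In that case $z(G)<2$ and $z_{b_{i-1}}>0$. Step 2 then gives $z=y(i-1,\pi',r')$, where $\pi'>\pi$ in both coordinates and $r'\le1-\pi_1'-\pi_2'$. Conversely, every such point dominates $y(i,\pi,r)$.

Membership of $y(i,\pi,r)$ in $K$ is therefore independent of $r$. Let $D_i$ be the set of $\pi\in D$ for which it holds. Then

$$\pi\in D_i\iff\text{no }\pi'\in D_{i-1}\text{ satisfies }\pi'>\pi.\tag{B.2}$$

By (B.2), each $D_i$ is upward closed in $D$, and some $D_i$ is nonempty. Take $\pi\in D_i$ and let $D'=\{\pi'\in D:\pi'\ge\pi\}\subseteq D_i$. Every point of $D'$ lies strictly below another point of $D'$. Applying (B.2) three times gives

$$D'\cap D_{i+1}=\emptyset,\qquad D'\subseteq D_{i+2},\qquad D'\cap D_i=\emptyset,$$

a contradiction. ∎

## C Polyhedral Digraphs

### C.1 Simulating a Digraph by a Game

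*Proof of Lemma 5.1:*

**Normalization.** Replace each mode $P_a$ by $P_a\times[0,1]$, and require in every rule that the new coordinate be positive at both ends. Points with new coordinate $0$ are isolated. The other points above an old vertex have the same in-neighbors, so a kernel contains all or none of them. We may thus assume that each mode has a vertex $p_a^*$ with no incoming arc.

Place all modes in one space. For each inequality $\alpha(p)>\beta(q)$ in a rule from $a$ to $b$, add a coordinate equal to $\alpha$ on $P_a$, to $\beta$ on $P_b$, and to $0$ elsewhere. Each rule now has the form $(a,b,J)$: it creates $p\to q$ exactly when $p_j>q_j$ for all $j\in J$.

Rescale so that all coordinates lie in $[1/3,2/3]$. Describe each mode by inequalities with integer coefficients. By duplicating coordinates and requiring the copies to be equal, we make all coefficients $0$ or $\pm1$. We include the bounds $1/3$ and $2/3$ on every coordinate among these inequalities. Let $d$ be the final dimension.

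**Players.** A *variable* $u$ with *cap* $\ell$ is a pair of players $u^+,u^-$ of value $\ell$. The *cube* is the set of vectors that give every such pair exactly its value. At a point of the cube, the value of $u$ is the payoff of $u^+$. We use:

- data variables $\xi_1,\dots,\xi_d$, with cap $1$;
- a flag $\phi_a$ for each mode $a$, with cap $1$;
- guard variables, described next.

The *constraints of mode $a$* are the inequalities defining $P_a$, together with $\phi_b\le0$ for each $b\ne a$. On the cube, each constraint $c$ reads $x(S_c)\ge\theta_c$, where $S_c$ contains at most one player of each variable. We discard constraints with $\theta_c\le0$.

Let $V=d+3$, and choose an integer $\Lambda\ge\max\{V+1,\max_c\theta_c\}$. Each mode $a$ has its own group $G_a$ of three guards with cap $\Lambda$, and each constraint $c$ has its own such group $G_c$. We write $G_a^+$ and $G_c^+$ for their positive players. Let $Z_a$ be the set of guards in the groups $G_b$ with $b\ne a$, and in the groups $G_c$ with $c$ a constraint of mode $a$.

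**Coalitions.** Besides the pairs, we list three types.

| Type | Coalition | Value |
|---|---|---|
| constraint $c$ | $G_c^+\cup S_c$ | $\theta_c$ |
| pin $(a,u)$, for $u\in Z_a$ | $G_a^+\cup\{\phi_a^-,u^-\}$ | $V+1+\Lambda$ |
| rule $(a,b,J)$ | $G_a^+\cup\{\phi_a^+,\phi_b^-\}\cup\{\xi_j^+:j\in J\}$ | $V$ |

The value $w(N)$ is the sum of all caps.

**Solutions lie in the cube.** Set one variable arbitrarily and all other guards to $\Lambda$. Every coalition in the table then receives at least $2\Lambda$, which is at least its value. So $\bar w(N)=w(N)$, and these points belong to every solution. They dominate every imputation outside the cube, since such an imputation gives some pair less than its value.

**Violations.** A point of the cube *violates* a constraint or pin coalition if the coalition receives less than its value and every member is below her cap. A point of the cube can be dominated from within the cube via such a coalition only if it violates it. Let $F$ be the set of points of the cube with no violation.

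To *raise* a violated coalition, increase its members' payoffs equally, at their partners' expense, until the coalition receives its value or some member reaches her cap.

Call a point of $F$ *idle* if all its flags are $0$, or if all guards of all the mode groups $G_a$ equal $\Lambda$. No point of the cube dominates an idle point via a rule. Hence idle points belong to every solution.

Call a point of the cube *$a$-active* if $\phi_a>0$ and $G_a^+$ receives less than $V$. A point of the cube that dominates via a rule $(a,b,J)$ is $a$-active. We record two facts.

(i) *A point that violates a constraint is dominated by an idle point.* Raise that coalition and set all other guards to $\Lambda$.

(ii) *An $a$-active point with $u>0$ for some $u\in Z_a$ is dominated by an idle point.* Increase the guards of $G_a$ equally until they sum to $V$. Set $u$ and all flags to $0$, and all remaining guards to $\Lambda$. The resulting point is idle and dominates via the pin $(a,u)$.

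**Representatives.** Consider an $a$-active point to which neither (i) nor (ii) applies. All guards in $Z_a$ are $0$. The bounds on the data variables hold, since each has a single player in $S_c$ and would otherwise be violated. All data players are thus below their caps, so the remaining constraints of mode $a$ hold as well.

The data therefore form a vertex $p\in P_a$, the other flags are $0$, and the point lies in $F$. We call it a *representative* of $p$. Let $\iota(p)$ be the representative with $\phi_a=1$, with each guard of $G_a$ equal to $1/3$, and with all guards outside $G_a\cup Z_a$ equal to $\Lambda$.

Let $z$ represent $p\in P_a$ and let $y$ represent $q\in P_b$. Then $z$ dominates $y$ exactly when three conditions hold:

- some rule $(a,b,J)$ creates the arc $p\to q$;
- the guards of $G_a$ are positive in $z$;
- $z$ gives that rule's coalition at most $V$.

This does not depend on which representative of $q$ is chosen. The last two conditions always hold for $z=\iota(p)$.

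**From solutions to kernels.** Let $K$ be a solution. By (i) and (ii), its active points are representatives. Hence a representative can be dominated from $K$ only by another representative. By the previous paragraph, $K$ contains all or none of the representatives of each vertex. Moreover, $\iota(q)\notin K$ exactly when there is an arc $p\to q$ with $\iota(p)\in K$. So $\{p:\iota(p)\in K\}$ is a kernel.

**From kernels to solutions.** Given a kernel $L$, let $K$ consist of the points of $F$ that are not dominated by a representative of a vertex of $L$. A representative lies in $K$ exactly when its vertex lies in $L$.

Domination within $K$ could only use a rule. It would then come from a representative of a vertex of $L$, which the definition of $K$ excludes.

The set $K$ dominates $F\setminus K$. It also contains the points used above to dominate imputations outside the cube and points that violate a constraint. It remains to dominate a point $y$ that violates a pin $(a,u)$.

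Raise that pin. Set the other guards of $Z_a$ and the other flags to $0$, set the guards outside $G_a\cup Z_a$ to $\Lambda$, and set the data to $p_a^*$. The resulting point $z$ lies in $F$ and dominates $y$. If a representative of a vertex $p$ dominated $z$, it would use a rule into mode $a$, giving an arc $p\to p_a^*$. There is no such arc, so $z\in K$. Thus $K$ is a solution containing $\iota(L)$. ∎

### C.2 Encoding a $\Sigma^1_1$ Set

*Proof of Lemma 5.2:*

**Tilings.** By Kleene's normal form, there is a recursive predicate $Q$ such that $A\in\mathcal S$ exactly when some $f:\mathbb N\to\mathbb N$ satisfies $Q(A|_m,f|_m)$ for all $m$. A nondeterministic Turing machine with $A$ on its one-way tape can guess $f$ and signal after each successful test. It has a run with infinitely many signals exactly when $A\in\mathcal S$.

We use the standard encoding of runs by tilings, with one configuration per row, as in Harel's recurring dominoes [9]. It gives a finite tile set $\Sigma$, horizontal and vertical compatibility relations, and subsets $\Sigma_{\rm init},\Sigma_0,\Sigma_1,\Sigma_{\rm sig}$. We have $A\in\mathcal S$ exactly when some map $\tau:\mathbb N^2\to\Sigma$ satisfies:

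- (T1) neighboring tiles are compatible;
- (T2) $\tau(0,0)\in\Sigma_{\rm init}$;
- (T3) $\tau(0,j)\in\Sigma_{A_j}$ for all $j$;
- (T4) infinitely many rows contain a tile of $\Sigma_{\rm sig}$.

**Integers.** Each mode is a cube $[0,1]^m$ or a single point, and some coordinates are designated as *scales*. The scale $2^{-i}$ represents the integer $i$.

There are two ruler modes $R,R'=[0,1]$, whose coordinates are scales. A point $s\in R$ has an arc to every vertex of another mode that has a scale in $(s/2,s)$. A point $s\in R'$ has an arc to every point of $R$ in $(s/2,s)$. The rulers have no other arcs.

By induction on $i$, every kernel meets each ruler in $\{0\}\cup\{2^{-i}:i\ge0\}$. It therefore contains no vertex with a scale outside this set.

In all further rules we require the scales at the tail to be positive. Vertices with a zero scale then have no outgoing arcs, and their membership is determined by the rest of the kernel. So it suffices to consider the non-ruler vertices whose scales all represent integers.

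For scales $s=2^{-i}$ and $s'=2^{-i'}$, each condition below has the form allowed in a rule.

| Condition | Inequalities |
|---|---|
| $i=0$ | $s>1/2$ |
| $i'>i$ | $s>s'$ |
| $i'=i$ | $s/2<s'<2s$ |
| $i'=i+1$ | $s/4<s'<s$ |

From now on we write integers in place of scales.

**Reading the input.** Let $\Phi(\rho)=\min\{3\rho,3-3\rho\}$. The iterate $\Phi^j(r(A))$ lies in $[0,1/3]$ if $A_j=0$, and in $[2/3,1]$ if $A_j=1$.

Besides $I$, take modes $O$ and $O'$ with vertices $(j,\rho)$, where $\rho\in[0,1]$. Add the following arcs:

- both arcs between $\rho\in I$ and $(0,\rho')\in O$, whenever $\rho'\ne\rho$;
- from $(j,\rho)\in O$ to $(j,\rho')\in O'$, whenever $\rho'\ne\Phi(\rho)$;
- from $(j,\rho)\in O'$ to $(j+1,\rho')\in O$, whenever $\rho'\ne\rho$.

Each of these is a finite union of rules. Suppose a kernel contains $r=r(A)\in I$ and some vertex $(0,\rho)\in O$. Then $\rho=r$, and by induction the vertices of the kernel in $O$ are exactly the points $(j,\Phi^j(r))$.

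**Guessing the tiling.** Each $\sigma\in\Sigma$ has a mode with vertices $(\sigma,i,j)$. Different tiles at the same cell $(i,j)$ have arcs to each other, and they receive no other arcs. A kernel thus selects exactly one tile in each cell.

**Checking.** We add *test* vertices, with one mode for each family below. Their incoming arcs are as follows.

- One test receives arcs from all vertices $(0,\rho)\in O$.
- For each horizontally incompatible pair $(\sigma,\sigma')$, a test $(i,j)$ receives arcs from all tiles other than $\sigma$ at $(i,j)$, and from all tiles other than $\sigma'$ at $(i,j+1)$. Vertical pairs are treated in the same way.
- One test receives arcs from the tiles of $\Sigma_{\rm init}$ at $(0,0)$.
- For $\beta\in\{0,1\}$, a test $j$ receives arcs from the tiles of $\Sigma_\beta$ at $(0,j)$. It also receives arcs from the vertices $(j,\rho)\in O$ with $\rho>1/2$ if $\beta=0$, and with $\rho<1/2$ if $\beta=1$.
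- A test $i$ receives arcs from the tiles of $\Sigma_{\rm sig}$ in all rows $i'>i$.

Finally, add four single-point modes $z,c_0,c_1,c_2$. Every test has an arc to $z$, and we add the arcs $z\to c_0\to c_1\to c_2\to c_0$.

A directed triangle has no kernel. So every kernel contains $z$, contains no test, and sends an arc to every test. If the kernel contains $r(A)$, the first test fixes its vertices in $O$. The remaining tests say that its tiles satisfy (T1)–(T4). Hence $A\in\mathcal S$.

Conversely, let $A\in\mathcal S$ and $r=r(A)$. Take the vertex $r\in I$, the vertices $(j,\Phi^j(r))\in O$ and $(j,\Phi^{j+1}(r))\in O'$ for all $j$, the tiles of a map satisfying (T1)–(T4), and the vertices $z$ and $c_1$. Together with the ruler points and the zero-scale vertices that receive no arc from these, they form a kernel containing $r(A)$. ∎
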